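# Finite Convergence of Policy Iteration for Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value function of a relational Markov Decision Process often takes infinitely many values, so symbolic dynamic programming never reaches it. Wang and Khardon (2007) asked whether convergence of the policy can nevertheless be detected in finite time, and how widely this is possible. We give a sound stopping test and prove that, in broad classes of domains, it succeeds for almost every discount factor. Our main result assumes that failed actions leave the state unchanged and that the number of non-isomorphic states grows subexponentially, as in the blocks world and logistics. Outside a closed set of discount factors of Hausdorff dimension zero, relational policy iteration then halts with a finite rule list that identifies the immediate reward of the optimal action in every state of every instance. If actions with equal rewards have equivalent effects, this list is an exactly optimal policy. For unary predicates and local effects we prove the latter conclusion with arbitrary stochastic outcomes and only countably many exceptions. Examples show that no hypothesis of the main result can be dropped, and we prove that no algorithm avoids exceptions altogether.

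## 1 Introduction

A relational Markov Decision Process (MDP) describes infinitely many planning problems, one for each set of objects, and the aim is to solve them all at once. Symbolic value iteration does this up to any given error (Boutilier et al., 2001; Kersting et al., 2004; Wang et al., 2008). It cannot in general reach the optimal value function, which may take infinitely many values even when a few rules describe an optimal policy (Kersting et al., 2004). Inductive methods look for such rules directly (Khardon, 1999; Gretton & Thiébaux, 2004; Fern et al., 2006), but they do not certify optimality for all instance sizes.

This situation led Wang and Khardon (2007) to develop Relational Modified Policy Iteration (RMPI). They proved convergence in the limit and stopped the algorithm when the values change little, which yields an approximate solution. They left open whether convergence can be detected from the structure of the policy, whether such a test can be made correct, and how widely it would apply.

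For a single finite MDP these matters are classical. Greedy policies become optimal after finitely many iterations (Shapiro, 1968), suboptimal actions can be eliminated by error bounds (MacQueen, 1967), and the optimal actions change at only finitely many discount factors (Blackwell, 1962; Smallwood, 1966). Lewis and Paul (2019) and Feinberg and He (2025) study how the number of iterations depends on the discount factor. None of these results is uniform over an infinite family of instances. For one deterministic infinite horizon problem, Bean and Smith (1984) prove uniqueness of the optimum at almost all interest rates, assuming that optimal strategies are eventually cyclic. Without such an assumption ties can persist over an interval (Ryan & Bean, 1989). A relational domain can simulate a counter machine, so no such regularity is available here.

We show that finite convergence is nevertheless the typical behavior.

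1. Suppose that failed actions have no effect and that there are $2^{o(m)}$ non-isomorphic states with $m$ objects. Then RMPI with our test halts for all discount factors outside a closed set of dimension zero (Theorem 2). If each action schema has its own cost, the output names the optimal schema in every state. If the choice of objects within a schema is also immaterial, the output is exactly optimal.
2. In deterministic domains with this growth, the full set of optimal ground actions in all instances is constant between consecutive points of a closed set of dimension zero (Theorem 3). This needs no assumption on costs or on the choice of objects.
3. For unary predicates and local effects, with different rewards for inequivalent actions, arbitrary stochastic outcomes are allowed and only countably many discount factors are excluded (Theorem 4).

To our knowledge these are the first guarantees of finite termination for classes of discounted relational MDPs whose value functions have no finite representation as diagrams. The main step is to show that only $2^{o(n)}$ reward sequences of length $n$ are needed to describe optimal play, over all instances and all discount factors together.

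Sections 2 and 3 fix notation, and Section 4 presents the test. Section 5 proves the convergence results, Section 6 establishes their limits, and Section 7 lists remaining questions.

## 2 Markov Decision Processes

We use standard facts about discounted MDPs (Puterman, 1994). Each state $s$ has a finite nonempty set of applicable actions $\alpha$, and the immediate reward $r(s,\alpha)$ takes finitely many values. Adding a constant to $r$ does not change the optimal actions, so in the analysis we assume $0\le r\le M$. For a discount factor $\gamma\in(0,1)$ let

$$Q_V(s,\alpha)=r(s,\alpha)+\gamma\sum_{s'}Pr(s'|s,\alpha)V(s'),\qquad (TV)(s)=\max_\alpha Q_V(s,\alpha).$$

The optimal value function $V^*$ is the bounded fixed point of $T$, and $Q^*=Q_{V^*}$. An action is *optimal* in $s$ if $Q^*(s,\alpha)=V^*(s)$. Norms are supremum norms.

In each state, group the actions by immediate reward and give each group the largest $Q^*$ value of its members. The *gap* $\Delta(\gamma)$ is the infimum, over states with at least two groups, of the difference between the best and second best group. We cap this infimum at 1, and call $\gamma$ *exceptional* if $\Delta(\gamma)=0$.

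The derivative in $\gamma$ of the value of any policy is at most $M/(1-\gamma)^2$. Hence $Q^*(s,\alpha)$ is locally Lipschitz in $\gamma$, uniformly in $s$ and $\alpha$. It follows that $\Delta$ is continuous and that the exceptional set is closed in $(0,1)$.

## 3 Relational Domains and Decision Diagrams

### 3.1 Representation

We use the model of Wang and Khardon (2007), with preconditions, state constraints and action dependent rewards made explicit. The vocabulary is a finite set of predicates, possibly including propositions. Named objects are marked by unary predicates. The *states* are the finite structures satisfying a given universal sentence $\Phi$. Thus states of all sizes belong to a single MDP.

A First Order Decision Diagram (FODD) with maximum aggregation is equivalent to a finite list of rules $\exists\vec y\,\varphi(\vec x,\vec y)\to v$ with $\varphi$ quantifier free. Its value is the largest $v$ among the satisfied rules. A default rule with condition *true* makes this well defined.

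An action schema $A(\vec x)$ has a quantifier free precondition, a reward FODD with free variables $\vec x$, and finitely many outcomes with fixed probabilities. Each outcome defines the new truth value of every atom by a quantifier free formula in $\vec x$ and the arguments of the atom. Outcomes preserve $\Phi$ and the set of objects. Probabilities that depend on propositions or on $\vec x$ are handled by splitting the schema. Rewards of the form $R(s)-c_A$, with a state reward $R$ and an action cost $c_A$, are a special case.

Let $k$ bound the number of variables in a reward rule, including all action parameters. Write $s|O$ for the restriction of $s$ to a set $O$ of objects.

**Lemma 1** *Let $O$ contain the arguments of a ground action $\alpha$. Then $s|O$ is a state, and $\alpha$ is applicable in $s|O$ exactly when it is applicable in $s$. In that case each outcome of $\alpha$ commutes with restriction to $O$, and $r(s|O,\alpha)\le r(s,\alpha)$. Equality holds if $O$ contains witnesses for a rule that attains $r(s,\alpha)$.*

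*Proof:* Universal sentences are preserved by restriction, quantifier free formulas are unaffected by it, and existential formulas are preserved by extension. ∎

If $V$ is an FODD, regression computes FODDs for $Q_V$ (one per schema) and for $TV$. Annotating the rules of $TV$ with actions gives a greedy policy (Wang et al., 2008).

More generally, a *finite policy* consists of one first order formula $\varphi_A(\vec x)$ per schema, which together select a nonempty set of applicable actions in every state. It is *optimal* if every selected action is optimal. The policies we construct are annotated FODDs. Our negative results apply to all finite policies.

### 3.2 Three Properties of Domains

The actions are *simple* if each schema has one outcome, of probability $p>0$, and otherwise leaves the state unchanged. Deterministic actions are simple. So are the actions of the stochastic blocks world and logistics domains as usually formulated.

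Let $G(m)$ be the number of isomorphism classes of states with at most $m$ objects. The domain has *subexponential growth* if $G(m)=2^{o(m)}$. This is easy to check by counting connected components. If there are $t_i$ possible components with $i$ objects, then multisets of components are counted by

$$\prod_{i\ge1}(1-z^i)^{-t_i},\tag{1}$$

which converges at $z\in(0,1)$ whenever $\sum_i t_iz^i$ does. So $G$ is subexponential if $t_i$ is. This covers all unary vocabularies. It covers the blocks world with a fixed number of named blocks, where $t_i$ is polynomial. By induction on height it also covers forests of bounded height with finitely many labels. The logistics domain, with boxes in trucks or cities and trucks in cities, is of this kind.

The domain is *determinate* if, in each state, actions with equal immediate reward induce the same distribution on isomorphism classes of next states. For instance, this holds if the rewards are $R(s)-c_A$ with distinct costs and each precondition has at most one solution up to automorphism. Determinacy removes the first anomaly of Wang and Khardon (2007, Observation 1), in which the value of a policy depends on a choice of objects that the policy leaves open.

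The following domain has all three properties. A shop is open or closed, and $stock(x)$ marks unsold items. Opening a closed shop has reward $-3$. In an open shop, $Sell(x)$ removes an item from stock and has reward 1. The action no-op has reward 0. A closed shop with $h$ items has value $\max(0,v_h)$, where

$$v_h=-3+\gamma+\dots+\gamma^h.$$

At $\gamma=0.9$ there are infinitely many values, but three rules are optimal: sell if possible, otherwise open if there are four distinct items, otherwise do nothing. The exceptional discount factors are the roots of $v_4,v_5,\dots$ in $(0,1)$ and their limit $3/4$.

## 4 Policy Iteration with a Structural Stopping Test

We change only the stopping rule of RMPI. The new rule lifts the action elimination test of MacQueen (1967) to all instances at once. Rel-regress-policy denotes the policy evaluation step of Wang and Khardon (2007), and the numbers $m_n\ge0$ are arbitrary. Taking $m_n=0$ gives value iteration.

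**Procedure 1** *RMPI with structural stopping*

1. Set $n=0$ and $V_0=0$.
2. Repeat:
   - (a) Compute $Q_{V_n}$, $TV_n$ and a greedy policy $\pi_n$.
   - (b) Let $\eta_n=\gamma\|TV_n-V_n\|/(1-\gamma)$. Call $\alpha$ a *candidate* in $s$ if $Q_{V_n}(s,\alpha)\ge (TV_n)(s)-2\eta_n$.
   - (c) If no state has two candidates with different immediate rewards, return $\pi_n$.
   - (d) Obtain $V_{n+1}$ by $m_{n+1}$ steps of Rel-regress-policy from $(TV_n,\pi_n)$, and increase $n$ by one.

Wang and Khardon (2007, Lemma 3) show that each step applies some policy to the current value function, and that the result is at least as large as applying the previous policy. By induction the iterates increase and stay below $V^*$, and each round contains a greedy step. Hence

$$T^n0\le V_n\le V^*.\tag{2}$$

These are their Lemmas 5 to 7, whose proofs are unaffected by letting rewards depend on actions. We use no other property of step 2d. From (2) we have $\|V_n-V^*\|\le M\gamma^n/(1-\gamma)$, and therefore

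$$\eta_n\le 2M\gamma^n/(1-\gamma)^2.\tag{3}$$

For irrational parameters the procedure is understood to use exact real arithmetic.

**Lemma 2** *For rational parameters, steps 2b and 2c are computable.*

*Proof:* The statement that an FODD takes a given value is a Boolean combination of existential formulas. Both steps reduce to finitely many questions of this form: is there a state, with applicable ground actions of given schemas, at which certain FODDs take given values? Together with $\Phi$, each question is an $\exists^*\forall^*$ sentence without function symbols. If it has a model, then the restriction to the existential witnesses is also a model. So it suffices to inspect structures of bounded size, as usual for the Bernays–Schönfinkel–Ramsey class (Börger et al., 1997). ∎

## 5 Correctness and Convergence

We first show that termination is governed by the gap.

**Lemma 3** *(a) If Procedure 1 returns $\pi_n$, then in every state the actions selected by $\pi_n$ have the same immediate reward as all optimal actions. If the domain is determinate, $\pi_n$ is optimal.*

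*(b) The test succeeds whenever $4\eta_n<\Delta(\gamma)$. The procedure halts if and only if $\gamma$ is not exceptional.*

*Proof:* Since $T$ is a contraction, $\gamma\|V_n-V^*\|\le\eta_n$. Thus $\|Q_{V_n}-Q^*\|\le\eta_n$ and $\|TV_n-V^*\|\le\eta_n$. It follows that every optimal action is a candidate, and that every candidate satisfies $Q^*(s,\alpha)\ge V^*(s)-4\eta_n$.

Greedy actions are also candidates, which gives the first claim of (a). In a determinate domain, actions with equal rewards in a state have equal $Q^*$ values, which gives the second.

If $4\eta_n<\Delta(\gamma)$, all candidates belong to the best group and the test succeeds. By (3) this eventually happens when $\Delta(\gamma)>0$. Conversely, suppose the test succeeds. Since $Q_{V_n}$ takes finitely many values, there is $\mu>0$ such that every non-candidate has $Q_{V_n}(s,\alpha)\le (TV_n)(s)-2\eta_n-\mu$, and hence $Q^*(s,\alpha)\le V^*(s)-\mu$. The candidates in each state lie in one group, so $\Delta(\gamma)\ge\min(1,\mu)$. ∎

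### 5.1 Values as Functions of Words

In Sections 5.1 to 5.3 we assume simple actions and subexponential growth. Write $s\cdot\alpha$ for the state reached when $\alpha$ succeeds. The *letter* of $(s,\alpha)$ is the pair $\lambda=(r,p)$ formed by its reward and success probability. Letters range over a finite set $\Lambda$. Define

$$\rho_\lambda(z)=\frac{r}{1-(1-p)z},\qquad \beta_\lambda(z)=\frac{pz}{1-(1-p)z},$$

$$U(s,\alpha)=\rho_\lambda(\gamma)+\beta_\lambda(\gamma)V^*(s\cdot\alpha).$$

Thus $U$ is the value of repeating $\alpha$ until it succeeds and then acting optimally. Expanding the definitions gives

$$V^*(s)-Q^*(s,\alpha)=\bigl(1-(1-p)\gamma\bigr)\bigl(V^*(s)-U(s,\alpha)\bigr).\tag{4}$$

So $V^*(s)=\max_\alpha U(s,\alpha)$, and the maximizers are the optimal actions.

A *path* is a sequence $s_0,\alpha_0,s_1,\alpha_1,\dots$ with $s_{t+1}=s_t\cdot\alpha_t$. Its letters form a *word* $w=\lambda_0\lambda_1\cdots$. For a finite or infinite word put

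$$F_w(z)=\sum_t\rho_{\lambda_t}(z)\prod_{i<t}\beta_{\lambda_i}(z).$$

For complex $z$ with $|z|\le\theta<1$ we have $|\rho_\lambda(z)|\le M/(1-\theta)$ and $|\beta_\lambda(z)|\le\theta$. Hence $F_w$ is analytic in the unit disc. On $|z|\le\theta$ it is bounded by $M/(1-\theta)^2$, and truncating $w$ after $n$ letters changes it by at most $M\theta^n/(1-\theta)^2$. Also, $F_w(0)$ is the reward of the first letter.

Iterating $V^*(s)=\max_\alpha U(s,\alpha)$ shows that $U(s,\alpha)$ is the maximum of $F_w(\gamma)$ over infinite paths beginning with $s,\alpha$. An infinite path from $s$ attains $V^*(s)$ exactly when all its actions are optimal. Let $U_n(s,\alpha)$ be the corresponding maximum over paths with $n$ actions. For $\gamma\le\theta$,

$$|U(s,\alpha)-U_n(s,\alpha)|\le M\theta^n/(1-\theta)^2.\tag{5}$$

Paths may realize exponentially many words of length $n$, and the best word depends on $\gamma$. The next lemma shows that few words are ever needed. Its second step adapts the divide and conquer bound of Gusfield (1980) for parametric shortest paths, which Gajjar and Radhakrishnan (2019) extended to polynomial weights.

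**Lemma 4** *There are sets $W_n\subseteq\Lambda^n$ with $|W_n|=2^{o(n)}$ and the following property. For all $\gamma\in(0,1)$, $s$ and $\alpha$, some $w\in W_n$ begins with the letter of $(s,\alpha)$ and satisfies $U_n(s,\alpha)=F_w(\gamma)$.*

*Proof:* *Step 1: small states suffice.* Take a path attaining $U_n(s,\alpha)$. Let $O$ consist of the arguments of its actions and witnesses for its rewards, so that $|O|\le kn$. By Lemma 1 the same actions form a path from $s|O$ with the same word. Conversely, every path from $s|O$ can be executed from $s$, with the same probabilities and with rewards at least as large. Since $F_w(\gamma)$ is increasing in each reward, $U_n(s|O,\alpha)=U_n(s,\alpha)$. The first letters also agree. We may therefore assume that $s$ has at most $kn$ objects.

*Step 2: counting optimal paths.* Form a graph with layers $0,\dots,n$. A node in layer $t$ consists of an isomorphism class of states with at most $kn$ objects and a vector $(e_\mu)_{\mu\in\Lambda}$ of nonnegative integers with sum $t$. Each layer has at most

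$$N=G(kn)(n+1)^{|\Lambda|}=2^{o(n)}$$

nodes. An action with letter $\lambda$ gives an edge that moves to the class of the successor and adds one to $e_\lambda$. Its weight is $\rho_\lambda(\gamma)\prod_\mu\beta_\mu(\gamma)^{e_\mu}$, where $e$ is the vector at its source.

Paths in this graph lift to paths of states, and a path from layer 0 with word $w$ has total weight $F_w(\gamma)$. Multiplying by the positive function $\prod_\mu(1-(1-p_\mu)\gamma)^n$ turns every weight into a polynomial of degree at most $d=|\Lambda|n$. So two path weights either are identical functions of $\gamma$ or agree at no more than $d$ points. Given $q$ paths, any interval can therefore be cut into at most $1+d\binom q2\le dq^2$ pieces, on each of which one of the paths is heaviest throughout.

Let $B(\ell)$ be the least number with the following property. Whenever $v$ is reachable from $u$ and at most $\ell$ layers later, $(0,1)$ can be cut into at most $B(\ell)$ intervals, on each of which a single path from $u$ to $v$ is heaviest. By continuity this path is also heaviest at the interior cut points bounding its interval. The weight of a path from $u$ is determined by its word, so

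$$B(\ell)\le d|\Lambda|^{2\ell}.$$

Suppose $u$ and $v$ are more than $\ell$ and at most $2\ell$ layers apart. A path between them passes through one of at most $N$ nodes lying $\ell$ layers after $u$. For each such node take the partitions for the first and second parts of the path. The common refinement of all these partitions has at most $2NB(\ell)$ intervals. On each of them at most $N$ paths compete, one per intermediate node. Hence

$$B(2\ell)\le 2dN^3B(\ell).$$

Combining the two bounds gives, for every $j\ge0$,

$$B(n)\le(2dN^3)^j\,d\,|\Lambda|^{2\lceil n/2^j\rceil}.$$

For fixed $j$ this yields $\limsup_n n^{-1}\log B(n)\le2^{1-j}\log|\Lambda|$. Since $j$ is arbitrary, $B(n)=2^{o(n)}$.

Finally, a node $u$ in layer 1 determines a first letter. For each such $u$ and each reachable $v$ in layer $n$, put into $W_n$ this letter followed by the words of the at most $B(n)$ selected paths from $u$ to $v$. Then $|W_n|\le N^2B(n)$, and $W_n$ has the required property. ∎

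### 5.2 Separation and Termination

We need a standard consequence of Jensen's formula, and include the proof.

**Lemma 5** *Let $0<\theta<\theta_2<1$ and $0<\kappa\le C$. There are constants $K\ge1$ and $C'$ such that the following holds. If $f$ is analytic in the unit disc, $|f|\le C$ on $|z|\le\theta_2$, and $|f(0)|\ge\kappa$, then for every $\epsilon>0$ the set $\{x\in[0,\theta]:|f(x)|\le\epsilon\}$ is covered by $K$ intervals of length $C'\epsilon^{1/K}$.*

*Proof:* Fix $\theta_1\in(\theta,\theta_2)$ and an integer $K\ge\max\{1,\log(C/\kappa)/\log(\theta_2/\theta_1)\}$. By Jensen's formula, $f$ has at most $K$ zeros $z_i$ in $|z|<\theta_1$, counted with multiplicity. Put

$$b_i(z)=\frac{\theta_1(z-z_i)}{\theta_1^2-\bar z_iz},\qquad g=f\Big/\prod_i b_i.$$

In $|z|<\theta_1$ the function $g$ has no zeros. It satisfies $|g|\le C$ by the maximum principle, and $|g(0)|\ge\kappa$. Harnack's inequality for $\log(C/|g|)$ gives, on $[0,\theta]$,

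$$|g|\ge\kappa':=C(\kappa/C)^{(\theta_1+\theta)/(\theta_1-\theta)}.$$

Since $|b_i(x)|\ge|x-z_i|/2$, we obtain $|f(x)|\ge\kappa'\prod_i(|x-z_i|/2)$, where every factor in the product is at most 1. If $|f(x)|\le\epsilon<\kappa'$, then $x$ is within $2(\epsilon/\kappa')^{1/K}$ of some $z_i$. Take $C'=4(\kappa')^{-1/K}$. For $\epsilon\ge\kappa'$, a single interval of the stated length covers $[0,\theta]$. ∎

Define the *separation*

$$\delta(\gamma)=\inf\bigl\{|U(s,\alpha)-U(s',\alpha')| : r(s,\alpha)\ne r(s',\alpha')\bigr\},$$

again capped at 1. The states $s$ and $s'$ may come from different instances. Let $E=\{\gamma\in(0,1):\delta(\gamma)=0\}$.

**Theorem 1** *For each $\theta\in(0,1)$ there is a constant $K$ such that $\{\gamma\in(0,\theta]:\delta(\gamma)<\theta^n\}$ is covered by $2^{o(n)}$ intervals of length $O(\theta^{n/K})$. The set $E$ is closed in $(0,1)$ and has Hausdorff dimension zero.*

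*Proof:* If $r$ is constant there is nothing to prove. Otherwise let $\kappa$ be the least positive difference between two rewards. Suppose $\gamma\le\theta$ and $\delta(\gamma)<\theta^n$. By (5) and Lemma 4, there are $w,w'\in W_n$ with different first rewards such that

$$|F_w(\gamma)-F_{w'}(\gamma)|\le\bigl(1+2M/(1-\theta)^2\bigr)\theta^n.$$

Fix $\theta_2\in(\theta,1)$. The function $f=F_w-F_{w'}$ satisfies $|f(0)|\ge\kappa$ and is bounded by $2M/(1-\theta_2)^2$ on $|z|\le\theta_2$. So Lemma 5 applies with constants independent of $n$, $w$ and $w'$. There are at most $|W_n|^2=2^{o(n)}$ pairs, which gives the cover.

Each of these covers contains $E\cap(0,\theta]$. For every $t>0$, the sum of the $t$-th powers of the interval lengths tends to zero. Thus $E\cap(0,\theta]$ has dimension zero, and so does $E$.

By Cauchy's estimate the functions $F_w$ have a common Lipschitz constant on $[0,\theta]$. Hence so do the functions $U(s,\alpha)$. Therefore $\delta$ is continuous and $E$ is closed. ∎

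From Lemma 3 and Theorem 1 we obtain the main result.

**Theorem 2** *Consider a domain with simple actions and subexponential growth.*

*(a) Procedure 1 halts for every $\gamma$ outside a closed subset of $(0,1)$ of Hausdorff dimension zero. In every state of every size, the returned policy selects an action with the same immediate reward as the optimal actions. If the domain is determinate, this finite policy is optimal.*

*(b) Fix $\theta<1$. If $\gamma$ is uniform in $(0,\theta]$, the probability that more than $n$ iterations are needed is $2^{-\Omega(n)}$. Among the multiples of $2^{-b}$ in $(0,\theta]$, all but $2^{o(b)}$ need only $O(b)$ iterations.*

*Proof:* Let $\alpha$ be optimal in $s$, and let $\alpha'$ have a different immediate reward. Then $U(s,\alpha')\le U(s,\alpha)=V^*(s)$, so $V^*(s)-U(s,\alpha')\ge\delta(\gamma)$. By (4),

$$\Delta(\gamma)\ge(1-\gamma)\delta(\gamma).$$

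Hence all exceptional discount factors lie in $E$, and (a) follows from Lemma 3 and Theorem 1.

Choose $n_1$ with $8M\theta^{n_1}<(1-\theta)^3$. If $\gamma\le\theta$ and $\delta(\gamma)\ge\theta^n$, then (3) gives $4\eta_{n+n_1}<\Delta(\gamma)$, so the procedure halts by iteration $n+n_1$. By Theorem 1 the remaining values of $\gamma$ have measure at most $2^{o(n)}\theta^{n/K}$. For the last claim, choose $n=\Theta(b)$ so that the covering intervals are shorter than $2^{-b}$. Each then contains at most one multiple of $2^{-b}$. ∎

In particular, suppose the rewards are $R(s)-c_A$ with distinct costs. Then the returned diagram names the unique optimal schema in every state, whether or not the domain is determinate. Part (b) shows that the conclusion also holds for most discount factors of a given large bit length.

### 5.3 The Choice of Objects

Without determinacy, the best objects for an action may depend on arbitrarily distant rewards (Observation 3 below). Separation still controls this choice.

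**Theorem 3** *Consider a domain with simple actions and subexponential growth in which letters with equal rewards are equal. This includes every deterministic domain with subexponential growth.*

*(a) On each connected component of $(0,1)\setminus E$, the set of optimal ground actions is constant in every state.*

*(b) Let the domain be deterministic and $\gamma\notin E$. There is $n_0$, independent of the state, such that every optimal plan for horizon $n\ge n_0$ earns the same first $n-n_0$ rewards as every optimal infinite horizon plan from the same state.*

*Proof:* Let $\gamma\notin E$. We claim that all optimal infinite paths from $s$ have the same word. Suppose two of them first differ in letter $t$. Their total values and their first $t$ letters agree, so their tails have equal values. Both tails are optimal, so these values are the $U$ values at position $t$. The rewards at position $t$ differ, contradicting $\delta(\gamma)>0$. Denote the common word by $w(s,\gamma)$.

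The words of infinite paths from $s$ form a compact subset of $\Lambda^{\mathbb N}$ that does not depend on $\gamma$. The function $F_w(\gamma)$ is jointly continuous in $w$ and $\gamma$. Its unique maximizer $w(s,\gamma)$ is therefore continuous in $\gamma$ outside $E$. Since $\Lambda$ is finite, $w(s,\gamma)$ is constant on each component. An action $\alpha$ is optimal in $s$ exactly when its letter followed by $w(s\cdot\alpha,\gamma)$ equals $w(s,\gamma)$. This proves (a).

For (b), choose $n_0$ with $M\gamma^{n_0}/(1-\gamma)<\delta(\gamma)$. Extend an optimal $n$-step plan to an infinite path. Its value is at least $V^*(s)-M\gamma^n/(1-\gamma)$. Suppose its word first differs from $w(s,\gamma)$ at position $t$. Let $u$ and $u^*$ be the $U$ values at position $t$ on this path and on an optimal path. Since the earlier rewards agree,

$$0\le\gamma^t(u^*-u)\le M\gamma^n/(1-\gamma).$$

As $u^*-u\ge\delta(\gamma)$, we get $t>n-n_0$. ∎

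Thus, in these domains, a general policy that is optimal at one discount factor outside $E$ is optimal on a whole interval, and the interval does not shrink as the instances grow.

### 5.4 Arbitrary Stochastic Outcomes

We now drop the assumption that actions are simple. Call a domain *unary* if it has only unary predicates and propositions. Call it *local* if outcomes change only propositions and atoms about the action's arguments.

In a unary domain, the *type* of an object is the set of predicates it satisfies. A *move* is a schema together with the types of its arguments and the equalities among them. Ground actions of the same move are related by an automorphism of the state. Hence a unary domain is determinate whenever moves applicable in a common state have different rewards there.

The last step of the next proof, counting the zeros of countably many analytic functions, follows Bean and Smith (1984). Here the countability is derived from the structure of the domain.

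**Theorem 4** *A unary, local, determinate domain has only countably many exceptional discount factors. For all others, Procedure 1 halts with a finite optimal policy.*

*Proof:* Up to isomorphism, a state is a truth assignment to the propositions together with the number of objects of each type. Allow these counts to take the value $\infty$, regarded as the limit of large integers. Let $X$ be the closure of the set of states in the resulting product space. Then $X$ is countable and compact. The truth of a first order sentence depends only on the propositions and on the counts truncated at some threshold. So the applicability and the reward of each move extend to locally constant functions on $X$.

By locality, an outcome of a move updates the propositions and adds an integer vector to the counts. Both changes are determined by the move, the outcome and the current propositions. With the convention $\infty+j=\infty$, this is a continuous map on the open and closed set where the move is applicable. It sends states to states, and hence points of $X$ to points of $X$. It does not change which counts are infinite.

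Fix an order on the moves. At each point, among applicable moves of equal reward, retain only the first. This rule is locally constant, and by determinacy it changes neither the values of states nor $\Delta$. We now have an MDP on $X$ in which different moves at a point have different rewards. Its Bellman operator preserves continuity, so $Q^*$ is continuous.

Let $\gamma$ be exceptional. By compactness some point of $X$ has two optimal moves. Let $X_i$ be the set of points with at least $i$ infinite counts. This set is compact and closed under all moves. Take the largest $i$ for which some $x\in X_i$ has two optimal moves $a$ and $b$. Choose an optimal move $\sigma(y)$ at every $y\in X_i$.

We claim that $\sigma$ is locally constant on $X_i$. At a point of $X_{i+1}$ the optimal move is unique, so by continuity it remains the unique optimal move nearby. A point of $X_i\setminus X_{i+1}$ is isolated in $X_i$, because fixing its propositions and finite counts forces the other $i$ counts to be infinite. This proves the claim. By compactness, $\sigma$ depends only on the propositions and on the counts truncated at some threshold. There are only countably many such functions.

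Let $h(z)$ be the difference, at discount factor $z$, between the values of taking $a$ and taking $b$ at $x$ and then following $\sigma$. This is a power series with bounded coefficients, determined by $(i,\sigma,x,a,b)$. It is not identically zero, since $h(0)=r(x,a)-r(x,b)\ne0$. Because $\sigma$ is optimal on $X_i$ at discount factor $\gamma$, we have $h(\gamma)=0$.

Thus every exceptional $\gamma$ is a zero of one of countably many nonzero analytic functions. Lemma 3 completes the proof. ∎

## 6 Limits of Finite Convergence

We show that none of the three hypotheses of Theorem 2 can be dropped. In the first three examples, a predicate $next$ is constrained to be an injective partial function, so that states consist of chains and cycles. A *pointer* is a unary predicate true of at most one object. Propositions record the current phase. To *finish* is to enter a phase whose only action is no-op, with reward 0.

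We use the fact that for $y\in(1/2,1)$, every number in $[0,1]$ has an expansion $\sum_{i\ge1}d_iy^i$ with $d_i\in\{0,1\}$, obtained by choosing digits greedily. The counting argument below is modeled on the one Rabin (1963) gave for cut points of probabilistic automata.

**Growth.** Fix $L\ge1$. Each object carries a residue modulo $L$, which increases by one along $next$. Objects of residue 0 may be red. Initially the agent can *cash*, which pays 1 and finishes, or *enter*, which pays 0. After entering it can advance a pointer along $next$, earning 1 if the pointer leaves a red object and 0 otherwise. It can also finish with reward $-1$. The domain is deterministic and determinate. There are $O(m2^{m/L})$ components with $m$ objects, so $G(m)\le2^{m/L+o(m)}$ by (1).

On a cycle with the pointer at residue 1, entering has value $\sum_{i\ge1}d_i\gamma^{Li}$, where the colors can spell any periodic binary sequence $d$. Let $2^{-1/L}<\gamma<\gamma'<1$. Choose a binary sequence for which this sum equals 1 at some point strictly between $\gamma$ and $\gamma'$. The sum is then below 1 at $\gamma$ and above 1 at $\gamma'$. Both inequalities hold for any periodic sequence that shares a long enough prefix with it. So there is a state where cash is the only optimal action at $\gamma$ and enter is the only one at $\gamma'$.

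Consequently no policy is optimal at two points of $(2^{-1/L},1)$, and there are only countably many finite policies. Also $\Delta$ vanishes on this interval, since a positive gap would keep the best group in every state unchanged under small changes of $\gamma$. Letting $L$ grow, we have:

**Observation 1** *For every $\epsilon>0$ there is a deterministic, determinate domain with $G(m)=O((1+\epsilon)^m)$ that has an interval of exceptional discount factors. At all but countably many of them no finite optimal policy exists.*

**Outcomes.** Now use uncolored chains. Predicates $first$ and $last$ may mark only their respective ends, and a predicate $ref$ is constant along $next$. There are two pointers. The growth is subexponential by (1). Cash pays $1/15$. After entering, the agent goes through three phases.

1. It advances pointer 1, and each advance ends the phase with probability $0.1$.
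2. It places pointer 2 on an object satisfying $last\wedge\neg ref$.
3. It moves both pointers backwards together. If both are on objects marked $first$, it can collect reward 1 and finish.

All other rewards are 0, and after entering the agent may finish at any time.

Take a finitely supported binary sequence $d$. Form a state with one chain of $i$ edges for each $i$ with $d_i=1$, and a longer $ref$ chain with pointer 1 at its start. Mark all ends. If the first phase lasts $i$ steps, the reward can be collected exactly when $d_i=1$, and this happens at time $2i+2$. So entering has value

$$\sum_{i\ge1}d_i\,(0.1)(0.9)^{i-1}\gamma^{2i+2}=\frac{\gamma^2}{9}\sum_{i\ge1}d_i(0.9\gamma^2)^i.$$

For $\gamma>0.8$ we have $0.9\gamma^2>1/2$ and $9/(15\gamma^2)<1$, so some infinite binary sequence makes this expression equal to $1/15$. The preceding argument now applies, with truncations in place of periodic sequences.

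**Observation 2** *There is a domain of subexponential growth, with one action that is not simple, in which every $\gamma\in(0.8,1)$ is exceptional. At all but countably many of these discount factors no finite policy even selects the optimal schema.*

**Determinacy.** Let the agent place a pointer on any object, and then earn 1 for each advance along $next$. It may finish at any time with reward 0. Given two chains with $m$ and $m+1$ objects, the only optimal action is to choose the first object of the longer chain. By the usual Ehrenfeucht–Fraïssé argument (Libkin, 2004), a fixed formula cannot distinguish the two first objects when $m$ is large.

**Observation 3** *There is a deterministic domain of subexponential growth that has no finite optimal policy for any discount factor.*

One might still hope for a better test that halts whenever a finite optimal policy exists. This is impossible even under all the hypotheses of Theorems 2 and 4.

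**Theorem 5** *Fix a rational $\gamma\in(0,1)$. There is a computable family of deterministic, unary, local, determinate domains, each having an optimal FODD policy, such that no algorithm finds a finite optimal policy for every member.*

*Proof:* Consider two-counter machines that start with empty counters and have two halting instructions $H_1$ and $H_2$. Since they simulate Turing machines (Minsky, 1967), no decidable set contains all machines that halt at $H_1$ and none that halt at $H_2$.

Given a machine, build a domain in which two disjoint unary predicates represent the counters. The remaining objects are *free*. Propositions hold the control state. The constraint $\Phi$ requires all objects to be free in the initial control state, which is never revisited.

In that state the agent makes a bet, which the propositions remember. Bet 1 pays 0 and is followed by a forced step that pays 1. Bet 2 pays $\gamma$ and is followed by a forced step that pays 0. Both have discounted total $\gamma$.

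The machine is then simulated. Choose $L$ with $\gamma^L<1/2$. Each instruction takes one decision step followed by $L-1$ forced steps of reward 0.

- At an increment, adding a free object to the counter pays 1. The alternative is to finish with reward 0.
- At a test, freeing an object of the counter and following the nonzero branch pays 1. Following the zero branch pays 0.
- At $H_j$ the agent finishes, receiving 1 if its bet was $j$ and 0 otherwise.

This domain is deterministic, unary, local and determinate.

After a decision step, the remaining discounted reward lies between 0 and $\gamma^L/(1-\gamma^L)<1$. So an action paying 1 is strictly better than an action paying 0. Optimal play therefore simulates the machine faithfully, whatever the bet, until it halts or runs out of free objects. The bets are equally good unless the simulation reaches some $H_j$, in which case bet $j$ is strictly better.

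Hence the following FODD policy is optimal: bet $j$ if the machine halts at $H_j$, bet 1 if it never halts, and afterwards take an action of largest immediate reward.

Suppose an algorithm finds a finite optimal policy for each of these domains. Let $q$ be the quantifier rank of its sentence for bet 1. This sentence has the same truth value in all initial states with more than $q$ objects, and that value can be computed. It is true if the machine halts at $H_1$ and false if it halts at $H_2$, since large initial states have enough objects for the whole computation. This separates the two sets of machines, a contradiction. ∎

If both bets and the forced steps after them pay 0, determinacy is lost, and the same proof works simultaneously for all $\gamma$ with $\gamma^L<1/2$. So even for typical discount factors, determinacy cannot be replaced by a promise that a finite optimal policy exists.

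## 7 Discussion and Future Work

We have shown that a structural stopping test for relational policy iteration can be made correct, and that it succeeds for almost every discount factor in two broad classes of domains. In the determinate case the algorithm returns an exactly optimal policy for all instance sizes, although its value functions may never reach their limit. For simple actions, subexponential growth cannot be relaxed to any exponential bound.

Three questions remain. First, the test does not choose among inequivalent actions of equal immediate reward. In particular, it does not certify an optimal policy for the cost free blocks world of Kersting et al. (2004). The remark after Theorem 5 rules out a complete method for non-determinate domains, but sound tests that exploit commuting actions may cover useful cases. Second, we do not know whether almost every discount factor has a positive gap in determinate domains of subexponential growth with arbitrary outcomes. The example of Observation 2 is not determinate, and Theorem 4 uses locality. Third, our bounds count iterations and their constants depend on the domain. The cost of the diagram operations and of the test in practice remains to be studied.
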